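# Which minimizer does a primal-dual continuation algorithm select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimization-by-continuation algorithm of Loris and Rebegoldi changes two penalty parameters at every iteration. We ask which minimizers it produces when these are not unique and the parameters move slowly along a curve. If the primal and dual solution sets move in a Lipschitz way, the iterates converge to the solution of Moreau's sweeping process driven by the set of minimizers. Where this set collapses to first order, they jump along a projected gradient flow. The limit depends on the route taken in the parameter plane, but not on the step lengths or on the spacing of the parameters. For least squares with two polyhedral penalties and the usual schedules, all our hypotheses hold automatically. There the error of a run of $N$ iterations is $O(1/N)$ if the ratio of the parameters is constant or avoids finitely many values, and of sharp order $N^{-1/2}$ in general. Examples show hysteresis for total variation, a geometric phase, and the need for a hypothesis on the dual solutions.

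**Keywords:** primal-dual algorithm, continuation, sweeping process, adiabatic limit, hysteresis

## 1. Introduction

Consider the family of problems
$$\min_{u\in\mathbb R^d} f(u)+\lambda g(u)+\mu h(Au),\qquad \lambda,\mu>0, \tag{1}$$
where

- $f$ is convex and has an $L$-Lipschitz gradient, with $L>0$;
- $g$ and $h$ are proper, closed and convex, and $A:\mathbb R^d\to\mathbb R^{d'}$ is linear;
- for the parameters under consideration, a minimizer exists and $\partial(\lambda g+\mu h\circ A)=\lambda\partial g+\mu A^T\partial h\circ A$.

To solve many of these problems in one run, Loris and Rebegoldi [1] let the parameters vary inside the primal-dual method of [2]:
$$\begin{cases}u_{n+1}=\operatorname{prox}_{\alpha\lambda_n g}\big(u_n-\alpha\nabla f(u_n)-\alpha\mu_nA^Tv_n\big),\\ v_{n+1}=\operatorname{prox}_{(\beta/\mu_n)h^*}\big(v_n+(\beta/\mu_n)A(2u_{n+1}-u_n)\big).\end{cases} \tag{2}$$
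The step lengths $\alpha,\beta>0$ satisfy $\beta\|A\|^2<1/\alpha-L/2$. This extends the one-parameter methods of [3, 4]. It is proved in [1] that $u_n$ converges to some minimizer if $(\lambda_n,\mu_n)$ converges with summable errors. In practice one places $N$ parameter pairs along a curve, and [1] asks whether the iterates then approach the Pareto frontier as $N\to\infty$.

Our question concerns something the frontier does not record. In underdetermined problems with $\ell_1$ or total variation penalties the minimizers may form a continuum (see e.g. [5]), so one point of the frontier may stand for many images. Moreover, with two parameters there are many routes to the same pair $(\lambda,\mu)$. *Which minimizer does a slow run deliver, and does it remember the route?*

Let $U(t)$ be the set of minimizers at position $t$ on the route. Our main result, Theorem 3.5, identifies the limit of the iterates. Away from finitely many times it solves Moreau's *sweeping process* [6],
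$$-\dot u(t)\in\mathcal N_{U(t)}(u(t)), \tag{3}$$
where $\mathcal N$ is the Euclidean normal cone. In other words, the reconstruction moves only when the boundary of $U(t)$ pushes it. When $U$ collapses onto a smaller set, the reconstruction first slides within the old set, by steepest descent for the $t$-derivative of the cost. Algorithm (2) is nonexpansive in a metric that couples $u$ to $v$ and depends on $\alpha,\beta,\mu$, so one would expect this metric to appear in (3). It drops out because of an orthogonality relation (Lemma 2.2).

The theorem assumes regularity of the solution sets, but no strong convexity or error bound. For least squares with polyhedral penalties we verify its hypotheses for all data (Theorem 2.3) and obtain rates (Theorem 4.3).

The closest earlier results are adiabatic theorems. For linear evolutions, slow driving produces parallel transport in the kernel of the generator [7, 8], and (3) reduces to parallel transport when $U(t)$ is a subspace. Slowly driven nonlinear gradient flows are treated in [9], for smooth nonconvex energies with isolated critical points, and in infinite dimensions in [10]. There the limit is described by criticality and an energy balance, which do not distinguish between the minimizers of a convex function. Selection by a vanishing perturbation, as time tends to infinity, is studied in [11] and the references there; condition (R3) below comes from that theory. To our knowledge, the limit (3) and the jump rule are new even for the proximal-gradient case $A=0$.

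Section 2 studies the moving solution sets and defines the limit curve. Section 3 proves convergence. Section 4 relates (2) to Moreau's catching-up algorithm and derives the rates. Section 5 contains four examples.

We close with notation and three classical facts. We write $\theta=(\lambda,\mu)$, $\rho=\lambda/\mu$ and $x=(u,v)$, and $\operatorname{ind}_Q$ for the indicator function of $Q$. Lipschitz continuity of sets refers to the Hausdorff distance. Constants $c,C>0$ may change from line to line, but do not depend on $n$ or on the parameter grid.

- A sweeping process driven by a Lipschitz family of nonempty closed convex sets has exactly one Lipschitz solution from each point of the initial set [6].
- Let $\phi$ be closed and convex and have a minimizer. The flow $-w'\in\partial\phi(w)$, started in $\operatorname{dom}\partial\phi$, has a unique Lipschitz solution, and it converges to a minimizer. Almost everywhere, $-w'$ is the element of least norm of $\partial\phi(w)$ and $(\phi\circ w)'=-\|w'\|^2$ [14, 15].
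- (Hoffman [16]) The distance from a point to the solution set of a feasible linear system is at most a constant times the violation of the system at that point. The constant depends only on the matrix.

## 2. Properties of the moving set of minimizers

A *route* is a continuous, piecewise $C^2$ map $\theta:[0,1]\to\mathbb R_{>0}^2$. The optimality conditions of (1) at $\theta(t)$ read $0\in B_t(x)$, where
$$B_t(u,v)=\big(\mu(t)^{-1}\nabla f(u)+\rho(t)\partial g(u)+A^Tv,\ \ \partial h^*(v)-Au\big). \tag{4}$$
This operator is monotone. Its zeros are the saddle points of a convex-concave function, so they form a product $Z(t)=U(t)\times V(t)$ of nonempty closed convex sets. They are also the fixed points of the iteration map in (2), which is continuous in $(t,x)$. Hence $Z$ has a closed graph.

**Lemma 2.1.** *Let $(p,q)\in Z(s)$, and put*
$$\xi=-\big(\nabla f(p)+\mu(s)A^Tq\big)/\lambda(s). \tag{5}$$
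*For all $(u,v)\in Z(s)$ one has:*

1. *$\xi\in\partial g(u)$ and $q\in\partial h(Au)$;*
2. *$\langle A(u-p),v-q\rangle=0$;*
3. *for every $t$, the set $B_t(u,q)$ contains*
$$e(t):=\mu(t)^{-1}\big((\lambda(t)-\lambda(s))\xi+(\mu(t)-\mu(s))A^Tq,\ 0\big).$$

*Proof.* Subtract the optimality conditions at $(u,q)$ and $(p,q)$. Monotonicity of $\partial g$ gives $\langle\nabla f(u)-\nabla f(p),u-p\rangle\le0$, so $\nabla f(u)=\nabla f(p)$ by cocoercivity. The conditions at $(u,q)$ now give point 1. Point 2 holds because $\langle Au,v\rangle=h(Au)+h^*(v)$ on all of $U(s)\times V(s)$. Point 3 follows by inserting point 1 into (4). ∎

The next lemma uses the argument behind Brezis's chain rule [14].

**Lemma 2.2.** *Let $(p(s),q(s))\in Z(s)$ for $s$ near $t\in(0,1)$, and suppose that this curve is differentiable at $t$. Then, for all $(u,v)\in Z(t)$,*
$$\langle\dot q(t),A(u-p(t))\rangle=0\quad\text{and}\quad\langle A\dot p(t),v-q(t)\rangle=0.$$

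*Proof.* We have $Ap(s)\in\partial h^*(q(s))$ and $Au\in\partial h^*(q(t))$, so
$$\langle Ap(s)-Au,\ q(s)-q(t)\rangle\ge0.$$
Dividing by $s-t$ and letting $s\to t$ from both sides gives the first identity.

Let $\xi(s)\in\partial g(p(s))$ be given by (5); it is continuous at $t$. Since $(p(t),v)\in Z(t)$, also $\xi(t)-\rho(t)^{-1}A^T(v-q(t))\in\partial g(p(t))$. Hence
$$\big\langle\xi(s)-\xi(t)+\rho(t)^{-1}A^T(v-q(t)),\ p(s)-p(t)\big\rangle\ge0,$$
and the same two limits give the second identity. ∎

We call the route *regular* if there are nodes $0=s_0<\dots<s_m=1$ such that $\theta$ is $C^2$ on each $[s_j,s_{j+1}]$ and the following conditions hold.

- **(R1)** $V$ is Lipschitz on $[0,1]$.
- **(R2)** $U$ is Lipschitz on each $(s_j,s_{j+1})$. We denote its continuous extension to $[s_j,s_{j+1}]$ by $U_j$.
- **(R3)** $U_j(s_j)$ is the set of minimizers over $U(s_j)$ of $G_j=\dot\lambda(s_j+)\,g+\dot\mu(s_j+)\,h\circ A$.

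Since $Z$ has a closed graph, $U_j(t)\subset U(t)$ at both end points. By Lemma 2.1 at $s=s_j$, the function $G_j$ equals $\langle b_j,\cdot\rangle$ plus a constant on $U(s_j)$, where
$$b_j=\dot\lambda(s_j+)\,\xi+\dot\mu(s_j+)A^Tq.$$

One inclusion in (R3) is automatic. Indeed, monotonicity gives $\langle e(t),(u,q)-x\rangle\ge0$ for $u\in U(s_j)$ and $x\in Z(t)$. Dividing by $t-s_j$ and letting $t\downarrow s_j$ shows that every point of $U_j(s_j)$ minimizes $G_j$ over $U(s_j)$. In particular, (R3) holds whenever $U$ is right-continuous at $s_j$.

**The limit curve.** For a regular route and a point $\bar x(0)\in Z(0)$, define $\bar x=(\bar u,\bar v)$ as follows. The component $\bar v$ solves the sweeping process driven by $V$. Given $\bar u(s_j)\in U(s_j)$, let $w_j$ solve
$$-w_j'(\sigma)\in b_j+\mathcal N_{U(s_j)}(w_j(\sigma)),\qquad w_j(0)=\bar u(s_j). \tag{6}$$
This is the gradient flow of $G_j$ on $U(s_j)$, so it does not depend on the choice of $q$. Its speed is at most $\|b_j\|$, and its limit $w_j(\infty)$ lies in $U_j(s_j)$ by (R3). On $(s_j,s_{j+1}]$, let $\bar u$ be the solution of the sweeping process driven by $U_j$ and started at $w_j(\infty)$.

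We now show that regularity is automatic under the following assumption. It covers anisotropic total variation, the $\ell_1$-norm and box constraints.

- **(P)** $f(u)=\frac12\|Ku-y\|^2$, the functions $g,h$ are polyhedral, and $g$ and $h\circ A$ are bounded below on the nonempty set $D$ where both are finite.

Put $R_\rho=\rho g+h\circ A$, and for $\zeta\in K(D)$ define
$$S_\rho(\zeta)=\arg\min\{R_\rho(u):Ku=\zeta\}.$$
This set is nonempty by linear programming. By strict convexity, all minimizers of (1) have the same image $\hat y(\theta)$ under $K$, so the set of minimizers is $S_\rho(\hat y(\theta))$. The first two points below are standard polyhedral analysis, in the manner of [17].

**Theorem 2.3.** *Under (P), one has:*

1. *$\hat y$ and $V$ are locally Lipschitz functions of $\theta\in\mathbb R^2_{>0}$.*
2. *Each $S_\rho$ is Lipschitz on $K(D)$, and its values are given by linear inequalities with a fixed matrix.*
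3. *Finitely many "critical" ratios divide $(0,\infty)$ into open intervals on which $S_\rho$ does not depend on $\rho$. If $\rho$ lies in such an interval and $\rho_*>0$ lies in its closure, then $S_\rho(\zeta)$ is the set of minimizers of $(\rho-\rho_*)g$ over $S_{\rho_*}(\zeta)$.*
4. *A route is regular if, on each of its closed $C^2$ pieces, $\dot\rho$ vanishes either everywhere or nowhere. This includes all routes that are piecewise linear in $(\lambda,\mu)$ or in $(\log\lambda,\log\mu)$.*

*Proof.* We begin with two remarks. First, if $\Psi(\zeta,\eta)$ is polyhedral and its minimal values in $\eta$ are not $-\infty$, then $\min_\eta\Psi(\zeta,\eta)$ is polyhedral, hence Lipschitz on its domain. So $\arg\min\Psi(\zeta,\cdot)$ is given by linear inequalities with a fixed matrix and a Lipschitz right-hand side. By Hoffman's bound it is Lipschitz.

Second, the graphs of $\partial g$ and $\partial h$ are finite unions of products of polyhedra, $X\times\Gamma$ and $Y\times H$ respectively. For each choice $\pi=(X,\Gamma,Y,H)$, consider the system
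$$u\in X,\quad Au\in Y,\quad\gamma\in\lambda\Gamma,\quad\eta\in\mu H,\quad K^T(Ku-y)+\gamma+A^T\eta=0. \tag{7}$$
After multiplying the right-hand sides of the inequalities defining $\Gamma$ and $H$ by $\lambda$ and $\mu$, this is a linear system in $(\lambda,\mu,u,\gamma,\eta)$. A pair $(u,v)$ is a saddle point at $\theta\in\mathbb R^2_{>0}$ if and only if (7) holds with $\eta=\mu v$ for some $\pi$ and $\gamma$.

1) By (7), the graph of the single-valued map $\hat y$ is a finite union of polyhedra, restricted to the open quadrant. Thus $\hat y$ is affine on each of finitely many relatively closed convex sets covering the quadrant, and so it is Lipschitz. Put $c=K^T(y-\hat y(\theta))$. By the equality case of the Fenchel–Young inequality, $\mu V$ is the set of minimizers in $\eta$ of
$$\lambda g^*\big((c-A^T\eta)/\lambda\big)+\mu h^*(\eta/\mu).$$
For positive $\lambda,\mu$ this expression agrees with a polyhedral function of $(\lambda,\mu,c,\eta)$. By the first remark, $\mu V$ has a description with a fixed matrix and a locally Lipschitz right-hand side. So does $V$, and Hoffman's bound applies.

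2) This is a case of the first remark.

3) The set $I_\pi=\{\rho>0:(\rho\Gamma+A^TH)\cap\operatorname{ran}K^T\ne\emptyset\}$ is an interval, closed in $(0,\infty)$, because it comes from the projection of a polyhedron. Call the end points of these intervals critical. A point $u\in D$ belongs to $S_\rho(Ku)$ exactly when $u\in X$, $Au\in Y$ and $\rho\in I_\pi$ for some $\pi$. This proves that $S_\rho$ is constant between critical ratios and that $S_\rho(\zeta)\subset S_{\rho_*}(\zeta)$. On the latter set, $R_\rho$ equals $(\rho-\rho_*)g$ plus a constant.

4) Take as nodes the ends of the pieces and, on the pieces with $\dot\rho\ne0$, the times at which $\rho$ is critical. Points 1–3 give (R1) and (R2). Since $R_{\rho(s_j)}$ is constant on $U(s_j)$, the function $G_j$ equals $\mu(s_j)\dot\rho(s_j+)g$ plus a constant there. So (R3) follows from point 3 if $\dot\rho\ne0$, and is trivial otherwise. ∎

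## 3. The slow limit of the continuation algorithm

Fix a route and a starting point $x_0$. A *run* on a grid $0=t_0<\dots<t_N=1$ of mesh $\Delta$ is the sequence (2) with $(\lambda_n,\mu_n)=\theta(t_n)$. We write it as $x_{n+1}=T_{t_n}x_n$, and set $x^\Delta(t)=x_n$ for $t\in(t_{n-1},t_n]$ and $x^\Delta(0)=x_0$. The symbol $o(1)$ refers to $\Delta\to0$.

As in [1], we use the norms $\|x\|_t^2=\langle x,M_tx\rangle$, where
$$M_t=\begin{pmatrix}(\alpha\mu(t))^{-1}\mathrm{Id}&-A^T\\-A&(\mu(t)/\beta)\,\mathrm{Id}\end{pmatrix}.$$
The step length condition and Young's inequality give, uniformly in $t$,
$$\|(u,v)\|_t^2-\frac{L}{2\mu(t)}\|u\|^2\ge c\|(u,v)\|^2; \tag{8}$$
see [1, Lemma 3.4]. The first lemma restates the basic estimates of [1, 2].

**Lemma 3.1.** *The map $T_t$ is nonexpansive for $\|\cdot\|_t$. If $e\in B_t(z)$, then*
$$\|T_tx-z\|_t^2\le\|x-z\|_t^2-c\|T_tx-x\|^2-2\langle e,T_tx-z\rangle. \tag{9}$$

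*Proof.* Put $\Phi(x)=(\nabla f(u)/\mu,0)$. The operator $B_t-\Phi$ is monotone, and (2) means that
$$M_t(x-T_tx)-\Phi(x)\in(B_t-\Phi)(T_tx).$$
Let $\omega=x-z$ and $\omega_+=T_tx-z$. Monotonicity and then cocoercivity of $\nabla f$ give
$$\langle M_t(\omega-\omega_+)-e,\omega_+\rangle\ge\langle\Phi(x)-\Phi(z),\omega_+\rangle\ge-\frac L{4\mu}\|(\omega_+-\omega)_u\|^2,$$
where the subscript denotes the primal component. Now use (8) and
$$2\langle M_t(\omega-\omega_+),\omega_+\rangle=\|\omega\|_t^2-\|\omega_+\|_t^2-\|\omega-\omega_+\|_t^2$$
to obtain (9). For arbitrary $z$, the same computation with $\omega_+=T_tx-T_tz$ and without $e$ proves nonexpansiveness. ∎

**Lemma 3.2.** *If $Z$ has a selection $z$ of bounded variation, then the iterates are bounded uniformly over all grids.*

*Proof.* Put $\ell_n=\|x_n-z(t_n)\|_{t_n}$. Inequality (9) with $e=0$ gives
$$\ell_{n+1}\le\big(1+C(t_{n+1}-t_n)\big)\ell_n+C\|z(t_{n+1})-z(t_n)\|.$$
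Iterating this bound proves the claim. ∎

In the next two lemmas we assume that the iterates are uniformly bounded.

**Lemma 3.3.** *There are constants $C$ and $C_k$ such that, for all $s\in[0,1]$ and $k\ge1$,*
$$\|x_{n+k}-x_{n+k-1}\|\le Ck^{-1/2}\operatorname{dist}(x_n,Z(s))+C_k(|t_n-s|+\Delta). \tag{10}$$
*Consequently, if $\Delta\to0$, $n\to\infty$ and $t_n\to s$, then $\operatorname{dist}(x_n,Z(s))\to0$.*

*Proof.* The increments of the sequence $(T_s^ix_n)_i$ are nonincreasing in the norm $\|\cdot\|_s$. By (9), their squares sum to at most $C\operatorname{dist}(x_n,Z(s))^2$. So the $k$-th increment is bounded by the first term in (10).

The resolvent identity gives
$$\|\operatorname{prox}_{a\phi}(u)-\operatorname{prox}_{a'\phi}(u)\|\le|1-a'/a|\,\|u-\operatorname{prox}_{a\phi}(u)\|.$$
Hence $T_tx$ is Lipschitz in $t$, uniformly for bounded $x$. Together with nonexpansiveness, this yields $\|x_{n+i}-T_s^ix_n\|\le C_k(|t_n-s|+\Delta)$ for $i\le k$. This proves (10).

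For the last claim, apply (10) at the index $n-k$, and let first $\Delta\to0$ and then $k\to\infty$. We find $x_n-x_{n-1}\to0$, so every cluster point of $x_n$ is fixed by $T_s$. ∎

**Lemma 3.4.** *Let $z=(p,q)$ be a Lipschitz selection of $Z$ on a compact interval $I$. Suppose that $-\dot p\in\mathcal N_{U(t)}(p)$ and $-\dot q\in\mathcal N_{V(t)}(q)$ almost everywhere. Then, uniformly for $t'\le t$ in $I$,*
$$\|x^\Delta(t)-z(t)\|\le C\|x^\Delta(t')-z(t')\|+o(1).$$

*Proof.* By Lemma 2.2, the off-diagonal blocks of $M_t$ do not contribute to the following product. For almost every $t$ and all $x=(u,v)\in Z(t)$,
$$\langle M_t\dot z,x-z\rangle=\frac1{\alpha\mu}\langle\dot p,u-p\rangle+\frac\mu\beta\langle\dot q,v-q\rangle\ge0.$$
Put $\psi(t)=\|x^\Delta(t)-z(t)\|_t^2$. At grid points, $\psi$ can only jump downwards, by (9). Between grid points,
$$\dot\psi\le C\psi-2\langle M_t\dot z,x^\Delta-z\rangle\le C\psi+C\operatorname{dist}(x^\Delta(t),Z(t)).$$
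The last distance is bounded, and it tends to zero for every $t>0$ by Lemma 3.3. Its integral therefore tends to zero, and Gronwall's inequality concludes the proof. ∎

For the jumps we compare the iterates with approximate solutions. Let $z_n$ be bounded, let $e_n\in B_{t_n}(z_n)$, and put $E_n=\|x_n-z_n\|_{t_n}^2$. Using (9) and expanding the square gives
$$E_{n+1}\le E_n-2J_n+C\|z_{n+1}-z_n\|^2+C(t_{n+1}-t_n), \tag{11}$$
where
$$J_n=\big\langle e_n+M_{t_n}(z_{n+1}-z_n),\ x_{n+1}-z_n\big\rangle.$$

Recall from [2] that $T_0^kx_0$ converges to a point of $Z(0)$.

**Theorem 3.5.** *Let the route be regular, let $x_0$ be arbitrary, and let $\bar x$ be the limit curve with $\bar x(0)=\lim_kT_0^kx_0$. Along any sequence of grids with $\Delta\to0$, one has $x^\Delta\to\bar x$ uniformly on $[s_j+\delta,s_{j+1}]$, for every $j$ and $\delta>0$. In particular, $u_N\to\bar u(1)$.*

*Proof.* The curve $\bar x$ is a selection of $Z$ of bounded variation, so the iterates are bounded. We argue by induction on $j$. Write $s=s_j$, $w=w_j$ and $q=\bar v(s)$, and let $b=b_j$ be computed with this $q$.

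There are indices $n_0\to\infty$ with $t_{n_0}\ge s$, $t_{n_0}\to s$ and $x_{n_0}\to\bar x(s)$. For $j\ge1$, take the first index with $t_{n_0}\ge s$ and use the induction hypothesis. For $j=0$, note that $x_k\to T_0^kx_0$ for each fixed $k$, and let $n_0$ grow slowly enough.

Introduce a fast time by
$$\sigma_{n_0}=0,\qquad\sigma_{n+1}=\sigma_n+\tau_n,\qquad\tau_n=\alpha(t_n-s).$$
Fix $\Sigma>0$, and let $n_1$ be the first index with $\sigma_{n_1}\ge\Sigma$. For small $\delta>0$, the interval $[s+\delta,s+2\delta]$ contains at least $\delta/\Delta-1$ grid points, each with $\tau_n\ge\alpha\delta$. Hence $n_1$ exists for small $\Delta$, and $t_{n_1}\to s$ and $\sigma_{n_1}\to\Sigma$. By Lemma 3.3, $\operatorname{dist}(x_n,Z(s))\to0$ uniformly for $n_0\le n\le n_1$.

Apply (11) to $z_n=(w(\sigma_n),q)$, with $e_n=e(t_n)$ from Lemma 2.1. The primal component of $e_n$ is $\tau_n(b+o(1))/(\alpha\mu_n)$, and $z_{n+1}-z_n=O(\tau_n)$. Replacing $x_{n+1}$ by its projection $(u,v)$ onto $Z(s)$ therefore gives
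$$J_n=\frac1{\alpha\mu_n}\int_{\sigma_n}^{\sigma_{n+1}}\langle b+w'(\sigma),u-w(\sigma)\rangle\,d\sigma-\big\langle A(w(\sigma_{n+1})-w(\sigma_n)),v-q\big\rangle+o(1)\tau_n,$$
uniformly in $n$. The integral is nonnegative by (6), and the second term vanishes by Lemma 2.1(2). Summing (11), we obtain
$$E_{n_1}\le E_{n_0}+o(1)\sigma_{n_1}+C(t_{n_1}-s)\to0.$$
Thus $x_{n_1}\to(w(\Sigma),q)$.

Now apply Lemma 3.4 on $[s_j,s_{j+1}]$, with $t'=t_{n_1}$, to the curve $\bar x$ redefined as $(w(\infty),q)$ at $s_j$. This gives
$$\limsup_{\Delta\to0}\ \sup_{s_j+\delta\le t\le s_{j+1}}\|x^\Delta(t)-\bar x(t)\|\le C\|w(\Sigma)-w(\infty)\|,$$
with $C$ independent of $\Sigma$. Let $\Sigma\to\infty$. ∎

If $x_0\in Z(0)$, then $\bar u(0)=u_0$. If $U(0)$ is a single point, as is usual when one starts from large penalties, then $\bar u(0)$ is that point. In both cases **the limit $\bar u$ does not depend on $\alpha$, $\beta$, $v_0$ or the spacing of the grid**. The proof also shows that the iterates pass close to every point of the jump curves $w_j$.

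We record three special cases.

- If $A=0$ and $h=0$, then (R1) is trivial, and the theorem describes the proximal-gradient continuation method of [3, 4].
- Under (P), the theorem applies to every route in Theorem 2.3(4), with no condition on $K$ or $y$.
- Suppose that $f,g,h$ are semi-algebraic, that $g$ and $h^*$ have bounded domains, and that the route is linear or log-linear. This covers the isotropic total variation models of [1]. The iterates are bounded, and the graph of $Z$ is compact and definable in the o-minimal structure $\mathbb R_{\exp}$. A set-valued map with closed definable graph has the Aubin property at all points of its graph lying over the complement of a set of lower dimension ([18]; see also [19]). So $Z$ is locally Lipschitz outside finitely many times. From any sequence of grids with $\Delta\to0$, extract a subsequence along which $x^\Delta$ converges at all rational times. By Lemmas 3.3 and 3.4, its primal part converges locally uniformly to a solution of (3) between the exceptional times. We do not determine what happens at those times unless the route is regular.

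## 4. Relation to the catching-up algorithm

Moreau's catching-up algorithm discretizes (3) by successive projections, so that $u_n-u_{n+1}\in\mathcal N_{U(t_n)}(u_{n+1})$. We show that, under (P), algorithm (2) is an inexact version of it: up to a drift near the nodes, its increments are exact normal vectors taken at slightly wrong points.

In this section we assume (P), a route as in Theorem 2.3(4) with the nodes chosen in its proof, $t_n=n/N$, and $x_0\in Z(0)$. We extend the run by $t_n=0$ and $x_n=x_0$ for $n<0$, and by $t_n=1$ for $n>N$. Put $\rho_n=\rho(t_n)$ and
$$r_n=\|x_{n+1}-x_n\|+\|x_n-x_{n-1}\|.$$
Lemma 3.3 gives
$$r_{n+k}\le Ck^{-1/2}\operatorname{dist}(x_n,Z(s))+C_k(|t_n-s|+1/N). \tag{12}$$
Taking $s=t_n$ shows that $\sup_nr_n\to0$ as $N\to\infty$.

There are only finitely many distinct maps $S_\rho$. Hence there is a finite symmetric set $\mathcal A$ of unit vectors such that every $S_\rho(\zeta)$ is an intersection of half-spaces with outer normals in $\mathcal A$. For such a polyhedron $Q$, define
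$$\mathcal N^\delta_Q(u)=\operatorname{cone}\Big\{a\in\mathcal A:\ \langle a,u\rangle\ge\sup_Q\langle a,\cdot\rangle-\delta\Big\}.$$
If $u'\in Q'$, then $\mathcal N_{Q'}(u')=\mathcal N^0_{Q'}(u')$. This cone is contained in $\mathcal N^\delta_Q(u)$ as soon as $\|u-u'\|$ plus the Hausdorff distance between $Q$ and $Q'$ is at most $\delta$.

Define $\xi_n\in\partial g(u_{n+1})$ by
$$u_n-u_{n+1}=\alpha\big(\nabla f(u_n)+\lambda_n\xi_n+\mu_nA^Tv_n\big). \tag{13}$$

**Lemma 4.1.** *For large $N$ and every $n$, there is a ratio $\tilde\rho_n$ with $|\tilde\rho_n-\rho_n|\le Cr_n$ and the following property. If $S_{\tilde\rho_n}\subset S_{\rho(s)}$ pointwise, then, with $\delta=C(r_n+|t_n-s|)$,*
$$\operatorname{dist}(x_n,Z(s))\le\delta,\qquad\operatorname{dist}(u_{n+1},U(s))\le\delta,$$
$$u_n-u_{n+1}-\alpha\mu_n(\rho_n-\rho(s))\xi_n\in\mathcal N^\delta_{U(s)}(u_{n+1}). \tag{14}$$

*Proof.* The preceding dual step says that $v_n\in\partial h(\omega)$, where
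$$\omega=A(2u_n-u_{n-1})+(\mu_{n-1}/\beta)(v_{n-1}-v_n)=Au_{n+1}+O(r_n).$$
Choose $\pi$ with $(u_{n+1},\xi_n)\in X\times\Gamma$ and $(\omega,v_n)\in Y\times H$. The point $(\lambda_n,\mu_n,u_{n+1},\lambda_n\xi_n,\mu_nv_n)$ violates (7) by $O(r_n)$. The violation of an infeasible linear system is bounded away from zero, so (7) is feasible when $N$ is large.

Hoffman's bound now provides parameters $\tilde\theta$ and a saddle point $\tilde x=(\tilde u,\tilde v)$ at $\tilde\theta$, with
$$\|\tilde\theta-\theta(t_n)\|+\|\tilde x-x_n\|\le Cr_n,\qquad\tilde u\in X,\quad A\tilde u\in Y.$$
In particular, $\xi_n\in\partial g(\tilde u)$ and $v_n\in\partial h(A\tilde u)$. Let $\tilde\rho_n$ be the ratio of $\tilde\theta$.

If $S_{\tilde\rho_n}\subset S_{\rho(s)}$, then $\tilde u$ belongs to $Q'=S_{\rho(s)}(\hat y(\tilde\theta))$. By Theorem 2.3, the Hausdorff distance from $Q'$ to $U(s)$ and the distance from $\tilde v$ to $V(s)$ are $O(r_n+|t_n-s|)$. This proves the distance bounds.

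The left side of (14) equals $\alpha\nabla f(u_n)+\alpha\mu_n(\rho(s)\xi_n+A^Tv_n)$. The first term lies in $\operatorname{ran}K^T$, and the second is a positive multiple of a subgradient of $R_{\rho(s)}$ at $\tilde u$. Both $K$ and $R_{\rho(s)}$ are constant on $Q'$. So the sum belongs to $\mathcal N_{Q'}(\tilde u)$, which gives (14). ∎

Call $(p_n)_{n\ge n_0}$ a *$\delta$-orbit* of the polyhedra $Q_n$ with *drift* $c_n$ if
$$\operatorname{dist}(p_{n+1},Q_n)\le\delta\quad\text{and}\quad p_n-p_{n+1}-c_n\in\mathcal N^\delta_{Q_n}(p_{n+1}).$$
The errors $\delta$ do not accumulate. This is a form of the Lipschitz continuity of the polyhedral Skorokhod map, and the idea of proving it with an adapted norm is taken from [12, 13].

**Lemma 4.2.** *Two $\delta$-orbits of the same polyhedra, with drifts $c_n$ and $c'_n$, satisfy*
$$\|p_n-p_n'\|\le C\Big(\delta+\|p_{n_0}-p'_{n_0}\|+\sum_{n_0\le i<n}\|c_i-c_i'\|\Big),$$
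*where $C$ depends only on $\mathcal A$ and $d$.*

*Proof.* Let $W$ range over the subspaces spanned by subsets of $\mathcal A$, and let $\Pi_W$ be the orthogonal projector onto $W^\perp$. Let $\kappa\in(0,1]$ be the smallest nonzero value of $\|\Pi_Wa\|$ with $a\in\mathcal A$. Put $\eta_0=0$ and $\eta_k=(\kappa^2/16)^{d+1-k}$ for $1\le k\le d$. Define a norm by
$$\|\omega\|_*^2=\max_W\,(1+\eta_{\dim W})\|\Pi_W\omega\|^2.$$

Fix $\omega\ne0$. Let $W$ attain the maximum, and write $k=\dim W$ and $\omega'=\Pi_W\omega$. Comparison with the subspace $\{0\}$ gives
$$\|\omega-\omega'\|\le\sqrt{\eta_k}\,\|\omega'\|\le\tfrac14\kappa\sqrt{\eta_{k+1}}\,\|\omega'\|.$$
For $a\in\mathcal A\setminus W$, comparison with $W+\mathbb Ra$ gives
$$\langle a,\omega'\rangle^2\ge\kappa^2\,\frac{\eta_{k+1}-\eta_k}{1+\eta_{k+1}}\,\|\omega'\|^2\ge\tfrac14\kappa^2\eta_{k+1}\|\omega'\|^2.$$
Therefore $\langle a,\omega'\rangle<0$ implies $\langle a,\omega\rangle\le-c\|\omega\|_*$, with $c=\kappa\sqrt{\eta_1/32}$.

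Suppose that $\|\omega\|_*>2\delta/c$, and let $\nu$ be a nonnegative combination of vectors $a\in\mathcal A$ with $\langle a,\omega\rangle\ge-2\delta$. Then $\langle\nu,\omega'\rangle\ge0$, so $\|\Pi_W(\omega+\nu)\|\ge\|\omega'\|$. Hence $\|\omega+\nu\|_*\ge\|\omega\|_*$.

Now put $\omega_n=p_n-p'_n$. By the definition of a $\delta$-orbit and the symmetry of $\mathcal A$, we have $\omega_n-(c_n-c'_n)=\omega_{n+1}+\nu$, where $\nu$ is such a combination for $\omega=\omega_{n+1}$. Thus
$$\|\omega_{n+1}\|_*\le\max\{2\delta/c,\ \|\omega_n\|_*+\|c_n-c_n'\|_*\},$$
and the claim follows by induction. ∎

**Theorem 4.3.** *Under the assumptions of this section, there is a constant $C$ such that, for all large $N$:*

1. *If $\rho(t)$ is constant or never critical, then $\|u_n-\bar u(t_n)\|\le C/N$ for $0\le n\le N$.*
2. *In general, $\|u_n-\bar u(t_n)\|\le CN^{-1/2}$ whenever $0\le n\le N$ and $t_n$ lies in none of the intervals $(s_j,s_j+CN^{-1/2})$.*

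*The order in point 2 cannot be improved, even for $n=N$.*

*Proof.* Call $n$ *good* if $S_{\tilde\rho_n}\subset S_{\rho_n}$. For good $n$, combine Lemma 4.1 and (12) at $s=t_n$. For every sufficiently large fixed $k$, this gives
$$r_{n+k}\le r_n/2+C_k/N. \tag{15}$$
Also, on an interval where $U$ and $\bar u$ are Lipschitz, integrating (3) shows that $\bar u(t_n)$ is an $O(1/N)$-orbit of $U(t_n)$ without drift.

1) Here $U$ is Lipschitz on $[0,1]$ and $\bar u$ has no jumps. Since $\sup r_n\to0$, all indices are good by Theorem 2.3(3). As $r_n=0$ for $n<0$, inequality (15) gives $r_n=O(1/N)$. By Lemma 4.1, $(u_n)$ is an $O(1/N)$-orbit of $U(t_n)$ without drift. Apply Lemma 4.2.

2) Put $\varepsilon=N^{-1/2}$. We first describe the run near a node $s$. Suppose that
$$|t_{n_0}-s|+\operatorname{dist}(x_{n_0},Z(s))=O(\varepsilon),$$
and consider the following $O(1/\varepsilon)$ indices. For them $\tilde\rho_n\to\rho(s)$, so Lemma 4.1 applies with this $s$. By (12), $r_{n_0+1},\dots,r_{n_0+k}=O(\varepsilon)$ and $r_{n+k}\le r_n/2+O(\varepsilon)$. Hence $r_n$ and $\operatorname{dist}(x_n,Z(s))$ remain $O(\varepsilon)$.

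Fix one vector $\xi$ as in (5). By (13), $\xi_n=\xi'+O(\varepsilon)$, where $\xi'$ is the vector (5) for the point of $Z(s)$ nearest to $x_n$. By Lemma 2.1(1), $\xi'-\xi$ is orthogonal to $U(s)-U(s)$. All its multiples are therefore normal to $U(s)$ at every point, and can be absorbed in the cone in (14). We conclude that, on these indices, $(u_n)$ is an $O(\varepsilon)$-orbit of the fixed set $U(s)$ with drift
$$\alpha\mu_n(\rho_n-\rho(s))\,\xi+O(\varepsilon^2). \tag{16}$$

Let $m_j=\lceil Ns_j\rceil$. We prove the theorem together with the estimate
$$\|u_{m_j}-\bar u(s_j)\|+\operatorname{dist}(x_{m_j},Z(s_j))=O(\varepsilon), \tag{17}$$
by induction on $j$. Estimate (17) is trivial for $j=0$. The step from $j$ to $j+1$ has three parts.

*Leaving $s=s_j$.* The flow (6) on a polyhedron stops after a finite time $\sigma^*$. Indeed, its speed takes finitely many values, and $G_j$, which is bounded below on $U(s)$, decreases at the rate $\|w_j'\|^2$. By the proof of Theorem 2.3(4), we may replace $b_j$ by $\mu(s)\dot\rho(s+)\xi$ in (6).

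Let $\sigma_n$ be the fast time of Theorem 3.5, started at $m_j$. For $O(1/\varepsilon)$ steps, $w_j(\sigma_n)$ is an $O(\varepsilon)$-orbit of $U(s)$ with drift $\alpha(t_n-s)\mu(s)\dot\rho(s+)\xi$. This differs from (16) by $O(\varepsilon^2)$. Choose $R\ge1$ with $\alpha R^2/2>\sigma^*$, and put $n'=\lceil N(s+R\varepsilon)\rceil$. Then $\sigma_{n'}>\sigma^*$ for large $N$, and Lemma 4.2 gives
$$u_{n'}=w_j(\infty)+O(\varepsilon)=\bar u(t_{n'})+O(\varepsilon).$$
With (R1), it follows that $\operatorname{dist}(x_{n'},Z(t_{n'}))=O(\varepsilon)$.

*Between the nodes.* Put $n''=\lfloor N(s_{j+1}-\varepsilon)\rfloor$. For $n'\le n\le n''$, either $\rho_n$ is constant or it stays at distance at least $c\varepsilon$ from the critical ratios. So there is $c'>0$ such that $r_n\le c'\varepsilon$ implies that $n$ is good.

By (12), $r_{n'+i}\le Ci^{-1/2}\varepsilon+C_i/N$, with $C$ independent of $i$. Fix $k$ large, and then take $N$ large. We obtain $r_{n'+i}\le c'\varepsilon$ for $k\le i<2k$. By (15) and induction, every $n$ with $n'+k\le n\le n''$ is good and has $r_n\le c'\varepsilon$. The first $k$ steps have total length $O(\varepsilon)$. Lemmas 4.1 and 4.2 now give $u_n=\bar u(t_n)+O(\varepsilon)$ for $n'\le n\le n''$, and $\operatorname{dist}(x_{n''},Z(t_{n''}))=O(\varepsilon)$.

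*Approaching $s=s_{j+1}$.* Since $U_j(s)\subset U(s)$, we have $\operatorname{dist}(x_{n''},Z(s))=O(\varepsilon)$, so (16) applies from $n''$ onwards. For $s_j<t_n<s$, the point $\bar u(s)\in U_j(s)$ minimizes $(\rho_n-\rho(s))g$ over $U(s)$, by Theorem 2.3(3). This means that
$$-(\rho_n-\rho(s))\xi\in\mathcal N_{U(s)}(\bar u(s)).$$
Hence the constant sequence $\bar u(s)$ is an orbit with drift $\alpha\mu_n(\rho_n-\rho(s))\xi$. Lemma 4.2 gives $u_n=\bar u(s)+O(\varepsilon)$ for $n''\le n\le m_{j+1}$. This proves the remaining error bounds and (17) for $j+1$.

Sharpness is proved in Section 5.3. ∎

## 5. Illustrations

### 5.1. Hysteresis for total variation with two penalty parameters

Take the two-penalty model of [1] for a signal of four pixels:
$$\min_{u\in[0,1]^4}\ \tfrac12\|Ku-y\|^2+\lambda\|u\|_1+\mu\sum_{i=1}^3|u^{i+1}-u^i|,\qquad Ku=(u^1+u^4,u^2,u^3).$$
We express $u,y,\lambda,\mu$ in units of $10^{-2}$. Let $y=(32,24,0)$, $10\le\lambda\le32$ and $2\le\mu\le4$.

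The total variation is at least $u^1+u^4-2u^3$, with equality exactly when $u^1\ge u^2\ge u^3$ and $u^4\ge u^3$. The resulting lower bound on the cost separates in the three components of $Ku$. Minimizing it shows that the minimizers are the nonnegative signals with
$$u^1+u^4=(32-\lambda-\mu)_+,\qquad u^2=(24-\lambda)_+,\qquad u^3=0,\qquad u^1\ge u^2.$$

Thus $U$ is a segment with the fixed direction $(1,0,0,-1)$, and it equals $\{0\}$ at $(\lambda,\mu)=(32,4)$. Start there and decrease both parameters. The upper bound on $u^1-u^4$ never decreases, and the positive part of its lower bound is $(16-\lambda+\mu)_+$. So (3) gives
$$\bar u^1(t)-\bar u^4(t)=\max_{s\le t}\,(16-\lambda(s)+\mu(s))_+.$$

Let the run end at $(10,2)$. If $\lambda$ is lowered first and $\mu$ second, then $u_N\to(15,14,0,5)$. In the other order, $u_N\to(14,14,0,6)$. By Theorem 3.5, this holds for every starting point and all admissible step lengths. Only the second limit is the minimizer of least norm.

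### 5.2. A geometric phase

Let $u=[p\ w]$ be a $3\times2$ matrix, and let $Q$ be the unit ball of the spectral norm. Take
$$f(u)=\tfrac12\|p-(0,0,1)\|^2,\qquad g(u)=p_1+\operatorname{ind}_Q(u),\qquad Au=p_2,$$
and let $h$ be the identity on $\mathbb R$. Then $V=\{1\}$. The optimal first column is the unit vector
$$\nu=\frac{(-\lambda,-\mu,1)}{\sqrt{1+\lambda^2+\mu^2}},$$
and $U=\{[\nu\ w]:w\perp\nu,\ \|w\|\le1\}$. Every route is regular.

The equation $\dot w=-\langle w,\dot\nu\rangle\nu$ preserves $\|w\|$ and $w\perp\nu$, and its velocity is normal to $U$. So it gives the solution of (3). It is the equation of parallel transport on the sphere. Start at a solution and run slowly around a simple closed route enclosing a region $\Omega$. By the Gauss–Bonnet theorem, the second column comes back rotated by the angle
$$\pm\iint_\Omega(1+\lambda^2+\mu^2)^{-3/2}\,d\lambda\,d\mu,$$
with the sign given by the orientation. This is the phase familiar from Foucault's pendulum and from [20].

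### 5.3. Sharpness of the order $N^{-1/2}$

Write $u=(z,a,b)$ and $D=\{|z|\le1,\ 0\le a\le1,\ b\ge a+z\}$. Take $f=z^2/2$, $g=a-z+\operatorname{ind}_D$, $Au=z-a$, and let $h$ be the identity. Choose
$$\theta(t)=(1-t/2,1),\qquad\alpha=1,\qquad\beta<1/4,\qquad u_0=0,\qquad v_0=1.$$
The assumptions of Section 4 hold.

Here $U(0)=\{z=0,\ 0\le a\le1,\ b\ge a\}$, and the flow (6) slides along $a=b$ to $(0,1,1)$. For $t>0$ we have $U(t)=\{z=-t/2,\ a=1,\ b\ge1-t/2\}$. Hence the last coordinate of $\bar u(1)$ is $1$.

Algorithm (2) projects $(-t_n/2,\ a_n+t_n/2,\ b_n)$ onto $D$. The optimality conditions of this projection show that
$$z_{n+1}\le-\frac n{2N},\qquad a_{n+1}\le\min\Big\{1,\frac{n(n+1)}{4N}\Big\},\qquad b_{n+1}=\max\{b_n,\ a_{n+1}+z_{n+1}\}.$$
The sum $a_{n+1}+z_{n+1}$ is at most $1/2$ for $n\le\sqrt N$, and at most $1-1/(2\sqrt N)$ for larger $n$. Therefore
$$\|u_N-\bar u(1)\|\ge1-b_N\ge\frac1{2\sqrt N}.$$

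### 5.4. The dual hypothesis cannot be dropped

Write $u=(w,a_1,a_2,b_1,b_2)$, and set $w_1=w$ and $w_2=3-w$. Let $D$ be the convex set given by $1\le w\le2$ and $b_i\ge a_i^2/(2w_i)$. Take
$$f=a_1+a_2+b_2,\qquad g=-a_1-a_2+\operatorname{ind}_D,\qquad Au=b_1,\qquad h=\max(\cdot,0),$$
and $\theta(t)=(1+t,1)$. The minimizers are $a_i=tw_i$, $b_i=t^2w_i/2$, with $w\in[1,2]$ arbitrary. So $U$ is Lipschitz on $[0,1]$, and (R2) and (R3) hold. However, $V(0)=[0,1]$, whereas $V(t)=\{1\}$ for $t>0$.

Let $\alpha\le\beta$, and start from the solution $u_0=(1,0,0,0,0)$, $v_0=1/2$. Solve
$$w'=\alpha(1/v-1),\qquad v'=\beta w/v^2,\qquad(w,v)(0)=(1,1/2),$$
up to the finite time $\sigma^*$ at which $v=1$. Since $w\,dw=(\alpha/\beta)(v-v^2)\,dv$, the final value of $w$ is
$$w^*=\sqrt{1+\alpha/(6\beta)}.$$

Put $\sigma_0=0$ and $\sigma_{n+1}=\sigma_n+\tau_n$, with $\tau_n=t_n^2/2$. Let $n_1$ be the last index with $\sigma_{n_1}\le\sigma^*$. As before, $t_{n_1}\to0$ and $\sigma_{n_1}\to\sigma^*$. Define the test point $z_n$ by
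$$(w,v)=(w,v)(\sigma_n),\qquad a_1=t_nw_1/v,\qquad a_2=t_nw_2,\qquad b_i=a_i^2/(2w_i).$$
Use the multipliers $v$ and $1$ for the two active constraints on $b_1$ and $b_2$. This gives a vector $e_n\in B_{t_n}(z_n)$ whose only nonzero components are $\tau_n(1-1/v)$ along $w$ and $-\tau_nw/v^2$ along $v$.

In $J_n$, these components cancel the increments of $w/\alpha$ and $v/\beta$ up to $O(\tau_n^2)$. The coordinates $a_i,b_i$ of $z_n$ have total variation $o(1)$. The remaining term is the increment of $v$ times the $b_1$-component of $x_{n+1}-z_n$. It is $o(1)\tau_n$, because $b_1=0$ on $U(0)$ and $\operatorname{dist}(x_n,Z(0))\to0$ uniformly for $n\le n_1$. The last fact follows from Lemmas 3.2 and 3.3, and from continuity for bounded $n$.

Summing (11) shows that $x_{n_1}\to((w^*,0,0,0,0),1)$. By Lemma 3.4, the run then follows the sweeping process from this point. Thus the limit jumps at $t=0$, although $U$ does not, and the size of the jump depends on $\alpha/\beta$.

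## 6. Conclusions

Along a regular route, slow primal-dual continuation has a well-defined limit even when the minimizers are not unique. The reconstruction is swept along by the set of minimizers, and it follows a projected gradient flow when that set collapses. The route in the $(\lambda,\mu)$ plane therefore acts as an additional regularization choice, and its effect does not disappear when more iterations are used. For least squares with polyhedral penalties, this description holds for all data and comes with rates.

For general semi-algebraic problems, including isotropic total variation, we have identified the limit only along subsequences and between finitely many exceptional times. Section 5.4 shows that a general rule at those times must involve the dual variable and the step lengths. Finding that rule remains open.

## References

[1] I. Loris, S. Rebegoldi, Convergence analysis of a primal-dual optimization-by-continuation algorithm, arXiv:2311.09123.

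[2] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013) 460–479.

[3] E. T. Hale, W. Yin, Y. Zhang, Fixed-point continuation for $\ell_1$-minimization: methodology and convergence, SIAM J. Optim. 19 (2008) 1107–1130.

[4] J.-B. Fest, T. Heikkilä, I. Loris, S. Martin, L. Ratti, S. Rebegoldi, G. Sarnighausen, On a fixed-point continuation method for a convex optimization problem, arXiv:2212.12256.

[5] R. J. Tibshirani, The lasso problem and uniqueness, Electron. J. Stat. 7 (2013) 1456–1490.

[6] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977) 347–374.

[7] T. Kato, On the adiabatic theorem of quantum mechanics, J. Phys. Soc. Japan 5 (1950) 435–439.

[8] J. E. Avron, M. Fraas, G. M. Graf, P. Grech, Adiabatic theorems for generators of contracting evolutions, Comm. Math. Phys. 314 (2012) 163–191.

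[9] V. Agostiniani, R. Rossi, Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case, arXiv:1611.08105.

[10] V. Agostiniani, R. Rossi, G. Savaré, Singularly perturbed gradient flows and evolution of critical points in infinite dimensions, arXiv:2603.17458.

[11] H. Attouch, A. Cabot, M.-O. Czarnecki, Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, Trans. Amer. Math. Soc. 370 (2018) 755–790.

[12] P. Dupuis, H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, Stochastics Stochastics Rep. 35 (1991) 31–62.

[13] P. Krejčí, A. Vladimirov, Lipschitz continuity of polyhedral Skorokhod maps, Z. Anal. Anwend. 20 (2001) 817–844.

[14] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[15] R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975) 15–26.

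[16] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[17] S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981) 206–214.

[18] A. D. Ioffe, Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale–Sard theorems, Proc. Amer. Math. Soc. 136 (2008) 3111–3119.

[19] A. Daniilidis, C. H. J. Pang, Continuity of set-valued maps revisited in the light of tame geometry, arXiv:0905.0373.

[20] M. V. Berry, Quantal phase factors accompanying adiabatic changes, Proc. R. Soc. Lond. A 392 (1984) 45–57.
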